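# Periods of Random Excitatory Networks: One-Way Synapses and a Sharp Transition at Large Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric threshold network can oscillate only with period two. We ask how many one-way synapses are needed before the period can grow with the size of the network. We consider a sparse random network of $N$ excitatory neurons with unit weights, a fixed threshold $\theta\ge2$ and noiseless synchronous updating, in which a neuron has on average $a$ reciprocal and $b$ one-way inputs. For $a$ sufficiently large, depending on $b$ and $\theta$, we prove that the longest period is bounded in probability if $b<1$, and exponential in $N$ with high probability if $b>1$. For $b<1/2$ the bound holds at every $a$. For $b<1$ we also find the exact law of the longest period as $N\to\infty$ and then $a\to\infty$. The long orbits sustain an activity so low that mean field theory predicts its extinction.

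---

Random networks of threshold neurons are a basic model of self-sustained activity. Barabási [1] used mean field theory and simulations to study how their activity depends on the connectivity. He reported that the active state oscillates at zero temperature, with a period that depends on the size and the wiring of the network. He also found a jump in the activity, which persisted when the synapses were made asymmetric, and proposed it as the reason why low activity is hard to sustain. For symmetric synapses and a deterministic rule, however, Goles and Olivos [2] showed that the period is at most two. How much asymmetry does this network need before its period can grow with its size?

For fully connected networks with couplings of both signs, simulations and nonrigorous theory indicate that typical orbits become exponentially long at a finite degree of asymmetry [3,4]. The mean number of orbits of fixed length has also been calculated [5]. Very long orbits have been proved to exist in specially designed networks [6–8]. For sparse directed random networks there are results on the periods of one-input networks [9] and of neurons with a refractory time [10]. These directed ensembles have almost no reciprocal connections, whereas such connections are common in the cortex [11].

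Here we show that at large connectivity the transition occurs at *one one-way synapse per neuron*. The critical fraction of one-way synapses therefore tends to zero as the connectivity grows. Below the transition we control every orbit, although reciprocal links can close feedback loops that the one-way links alone do not contain. Above it, we show that the random network contains a working binary counter with a number of digits proportional to $N$.

Consider $N$ neurons. Independently, each pair $u,v$ is joined by a *reciprocal* link $u\sim v$ with probability $a/N$, by a *one-way* link $u\to v$ with probability $b/N$, by $v\to u$ with probability $b/N$, or by no link. Set $J_{uv}=1$ if $u\sim v$ or $u\to v$, and $J_{uv}=0$ otherwise. The connectivity is $\rho=(a+b)/N$, and $b=0$ gives the symmetric network of [1]. Neurons joined by any link are *neighbors*, and those joined by a reciprocal link are *partners*. The states $s_v\in\{0,1\}$ evolve by

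$$s_v(t+1)=1\iff \sum_u J_{uv}s_u(t)\ge\theta, \tag{1}$$

where $\theta\ge2$ is an integer. This is the zero temperature rule of [1] for any threshold strictly between $\theta-1$ and $\theta$. The *activity* is the fraction of active neurons.

Let $\Pi$ be the longest period of an orbit of (1). Let $\Lambda$ be the least common multiple of 2 and the lengths of all directed cycles of one-way links. We write w.h.p. for "with probability tending to one as $N\to\infty$ at fixed $a,b,\theta$". For each $\theta$ and each $b\ne1$ there is an $a_0=a_0(b,\theta)$ such that the following hold.

**(a)** *If $b<1/2$ and $a$ is arbitrary, or if $b<1$ and $a\ge a_0$, then w.h.p. the period of every orbit divides $\Lambda$.*

**(b)** *If $b<1$, then $\lim_{a\to\infty}\liminf_{N\to\infty}\Pr(\Pi=\Lambda)=1$.*

**(c)** *If $b>1$ and $a\ge a_0$, there is a $\delta>0$ such that w.h.p. some orbit has period at least $2^{\delta N}$. Its activity stays between $\xi$ and $C\xi$, where $C=C(b,\theta)$ and*

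$$\xi=a^{-1-\nu},\qquad \nu=\frac{2\theta+1}{2\theta(\theta-1)}. \tag{2}$$

The numbers of directed cycles of lengths $\ell=3,4,\dots$ converge to independent Poisson variables with means $b^\ell/\ell$, and their expectations are at most these means. Thus for $b<1$ the variable $\Lambda$ is bounded in probability, and for even $m$,

$$\Pr(\Lambda\text{ divides }m)\to\exp\Big(-\sum_{\ell\ge3,\ \ell\nmid m}\frac{b^\ell}{\ell}\Big).$$

In particular, in the limit of (b), the period-two property survives with probability $(1-b)e^{b+b^2/2}$. Since $\Pi\le2^N$, statement (c) gives the correct order of $\log\Pi$.

We use Chernoff's and Azuma's inequalities and standard facts on subcritical random graphs [12]. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ do not depend on $a$ or $N$.

*Energy balance—* Take a periodic orbit, and let sums over $t$ run over one period. Define

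$$\varphi_v(t)=s_v(t+1)-s_v(t-1),\qquad n_v=\sum_t|\varphi_v(t)|,\qquad h_v(t)=\sum_uJ_{uv}s_u(t)-\theta+\tfrac12 .$$

Whenever $s_v(t+1)$ obeys (1),

$$\varphi_v(t)h_v(t)\ge\tfrac12|\varphi_v(t)|. \tag{3}$$

Following [2], put $w_{uv}=\sum_ts_u(t)\varphi_v(t)$. Shifting $t$ gives $w_{uv}=-w_{vu}$. Since $\sum_t\varphi_v(t)=0$, we may replace $s_u$ by $s_u-\frac12$, so $|w_{uv}|\le n_v/2$. By antisymmetry, $|w_{uv}|\le\frac12\min(n_u,n_v)$. When we sum (3) over $v$ and $t$, the reciprocal links cancel, leaving

$$\sum_vn_v\le\sum_{u\to v}\min(n_u,n_v). \tag{4}$$

Also, $\varphi_v(t)\neq0$ requires $\varphi_u(t-1)\ne0$ for some input $u$ of $v$. Hence

$$n_v\le\sum_uJ_{uv}n_u. \tag{5}$$

Let $d(W)$ and $r(W)$ count the one-way and the reciprocal links inside a set $W$. Put $W_k=\{v:n_v\ge k\}$ and $U=W_1$. Then (4) reads

$$\sum_{k\ge1}\big[d(W_k)-|W_k|\big]\ge0. \tag{6}$$

This already extends [2]: *if the one-way links, with their directions ignored, form a forest, then every period is at most two.*

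It is not enough to forbid directed cycles. Take $\theta=2$, links $p\to u\to q$, $p\to u'\to q$ and $p\sim q$, and give each of $p,u,u'$ one permanently active input. The states $\{p\},\{u,u'\},\{q\}$ then form an orbit of period three. The main task in (a) is to exclude such structures at all sizes.

Indeed, for $b<1$ it suffices to prove that w.h.p.

$$r(U)=0\quad\text{for every periodic orbit.} \tag{7}$$

To see this, let $Y$ be the set of neurons reachable by one-way links from the directed cycles. Suppose a neuron has two one-way inputs from $Y$. Follow each backwards inside $Y$ until a previously visited neuron is met. This gives $k$ neurons and $k+1$ links, and the expected number of such structures is at most $\sum_kk^3N^k(b/N)^{k+1}=O(1/N)$. So w.h.p. there is no such neuron.

By (5) and (7), every neuron of $U$ has a one-way input from $U$. Thus $U\subset Y$, and that input is its only input from $U$. All its other inputs have period at most two. For $v$ on a directed cycle in $U$, it follows that $s_v(t+\Lambda)=G(s_v(t))$, where $G$ is a nondecreasing map of $\{0,1\}$ that depends only on $v$ and the parity of $t$. Since $G\circ G=G$ and the orbit is periodic, $s_v$ is $\Lambda$-periodic. The rest of $U$ is driven by these cycles and is also $\Lambda$-periodic.

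For $b<1/2$, the one-way links form a subcritical undirected random graph. W.h.p. each of its components has at most one cycle, and the total size of the components with a cycle is bounded in probability. Then $d(W)\le|W|$ for all $W$, so (6) forces $d(U)=|U|$. Hence $U$ lies in the components with a cycle, whose union w.h.p. contains no reciprocal link. This proves (7) for $b<1/2$.

*Bounded periods—* Now let $b<1$ and let $a$ be large. Put

$$\varepsilon=a^{-1-1/\theta},\quad \varepsilon_1=a^{-1-1/(2\theta)},\quad \varepsilon_2=a^{-1-1/(3\theta)},\quad \sigma=\frac1{4\theta}.$$

Then $ay\le y^\sigma$ for $y\le\varepsilon_2$. Define the *excess* of a set by

$$\operatorname{ex}(W)=d(W)+\sigma r(W)-|W|.$$

Let $\operatorname{In}(W)$ consist of $W$ and all neurons with a directed one-way path to $W$. Define $\operatorname{Out}(W)$ in the same way using paths from $W$.

The proof of (7) has seven steps. Steps (i)–(v) establish it when $U$ is small, and steps (vi) and (vii) show that $U$ is always small.

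(i) *For fixed $\eta>0$ and large $a$, w.h.p. $\operatorname{ex}(W)\le\eta|W|$ whenever $|W|\le\varepsilon_2N$.*

The expected number of choices of $m=yN$ neurons, with $d$ one-way and $r$ reciprocal links among them, is at most

$$\Big(\frac ey\Big)^m\frac{(bmy)^d}{d!}\frac{(my^\sigma)^r}{r!}=e^m\,y^{\,d+\sigma r-m}\,\frac{(bm)^d}{d!}\frac{m^r}{r!}. \tag{8}$$

The sum over $d+\sigma r-m>\eta m$ is at most $[e^3(m/N)^\eta]^m$. Its sum over $1\le m\le\varepsilon_2N$ tends to zero once $e^3\varepsilon_2^\eta\le1/2$.

(ii) *For fixed $y\in(0,1)$, w.h.p. $|\operatorname{Out}(X)|\le Cy\log(e/y)N$ whenever $|X|\le yN$.*

Choose $\mu>1$ with $b\mu<1$. For a fixed $W$, the exploration of $\operatorname{In}(W)$ uses no pair inside $W$. It is dominated by $|W|$ independent subcritical branching processes with offspring law $\operatorname{Bin}(N,b/N)$. Hence there is a $\tau=\tau(b)>0$ such that

$$\mathbb E\big[e^{\tau|\operatorname{In}(W)|}\ \big|\ \text{the links inside }W\big]\le\mu^{|W|}. \tag{9}$$

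The same holds for $\operatorname{Out}$. Markov's inequality and a union bound over at most $(e/y)^{yN}$ sets give the claim.

(iii) Call a set $H$ *reduced* if each of its neurons has at least two links inside $H$, and no component of $H$ is a directed one-way cycle. A neuron of $H$ is a *node* unless its links inside $H$ are exactly one incoming and one outgoing one-way link.

*There is an $L=L(b)$ such that w.h.p. every reduced $H$ with $z$ nodes, $|H|\le\varepsilon_1N$ and $\operatorname{ex}(H)>0$ satisfies $|\operatorname{In}(H)|\le Lz$.*

The one-way links of $H$ split into some number $d$ of directed paths from a node to a node, with no nodes in their interiors. With $r=r(H)$ we have $\operatorname{ex}(H)=d+\sigma r-z$. This is a positive multiple of $\sigma$, so it is at least $\sigma$.

By (9), given the links of $H$, the bound fails with probability at most $\mu^{|H|}e^{-\tau Lz}$. Give each interior neuron of a path the weight $\mu$. The paths with given ends then have total expected weight at most

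$$\sum_{\ell\ge1}(N\mu)^{\ell-1}(b/N)^\ell=b'/N,\qquad b'=\frac b{1-b\mu}.$$

We can therefore use (8) with $m=z$ and with $b'$ in place of $b$. The expected number of failures is at most $\sum_{z\ge1}(\mu e^{2+b'-\tau L})^z(z/N)^\sigma$, which tends to zero for large $L$.

We now fix $L$, set $M=16L$ and $\eta=\sigma/[16L(2M+1)]$, and take $a$ large enough that (i) applies and $L\varepsilon_1\le\varepsilon_2$. We work on the events in (i) and (iii).

(iv) Call $v$ *simple* if $\operatorname{In}(v)$ has at most $M$ neurons and its one-way links form a tree directed towards $v$. Let $g(W)$ be the largest number of simple neurons of $W$ whose sets $\operatorname{In}(v)$ are disjoint. *If $|W|\le\varepsilon_1N$, then*

$$\operatorname{ex}(W)\le8\eta L\,[g(W)+r(W)]. \tag{10}$$

We may assume $\operatorname{ex}(W)>0$. Repeatedly delete neurons with at most one link in the current set, and then delete the components that are directed cycles. Neither operation lowers the excess. We obtain a reduced $H\subset W$ with $\operatorname{ex}(H)\ge\operatorname{ex}(W)$. Let it have $z$ nodes and $f$ *sources*, that is, neurons with no one-way input from $H$.

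Counting links inside $H$, every node belongs to at least one of four classes:

- the $f$ sources;
- neurons with at least two one-way inputs, of which there are at most $f+\operatorname{ex}(H)$;
- neurons with at least three links, of which there are at most $2\operatorname{ex}(H)+2r(H)$;
- ends of reciprocal links, of which there are at most $2r(H)$.

Thus

$$z\le2f+3\operatorname{ex}(H)+4r(H). \tag{11}$$

At each neuron of $\operatorname{In}(H)\setminus H$, select the first link of a shortest directed path to $H$. The selected links partition $\operatorname{In}(H)$ into trees $T_v$ rooted at the neurons $v\in H$. Call a one-way link in $\operatorname{In}(H)$ *extra* if it is neither selected nor inside $H$, and let there be $q$ extra links. By (i) and (iii),

$$\operatorname{ex}(H)+q\le\operatorname{ex}(\operatorname{In}(H))\le\eta Lz\le z/16. \tag{12}$$

If $v$ is a source and no extra link ends in $T_v$, then $\operatorname{In}(v)$ is exactly the tree $T_v$. At most $Lz/M=z/16$ of the trees have more than $M$ neurons. Hence $f\le g(W)+z/8$. Inserting this and (12) into (11) gives $9z/16\le2g(W)+4r(W)$. So $z\le8[g(W)+r(W)]$, and (10) follows from (12).

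(v) *Let $n_v\ge0$ be integers whose support $U$ has at most $\varepsilon_1N$ neurons. Suppose that (4) holds after adding $\Gamma$ to its right side, and that (5) holds after adding $\gamma_v\ge0$ to its right side, where $\sum_v\gamma_v\le\Gamma$. Then $r(U)\le3\Gamma/\sigma$.*

Put $R=\sum_kr(W_k)$ and $p_v=\gamma_v+\sum_{u\sim v}\min(n_u,n_v)$, so that $\sum_vp_v\le\Gamma+2R$. We have

$$n_v\le p_v+\sum_{u\to v}n_u .$$

This is immediate if some partner $u$ has $n_u\ge n_v$, and otherwise it is the assumed form of (5).

For a simple neuron $v$, iteration gives $n_v\le\sum_{u\in\operatorname{In}(v)}p_u$. If also $v\in W_k$, then some $u\in\operatorname{In}(v)$ has $Mp_u\ge k$. Therefore $g(W_k)\le|\{u:Mp_u\ge k\}|$, and $\sum_kg(W_k)\le M(\Gamma+2R)$. Summing (10) over the levels, we find

$$\sigma R-\Gamma\le\sum_k\operatorname{ex}(W_k)\le8\eta L\,[M\Gamma+(2M+1)R]\le\frac\sigma2(\Gamma+R).$$

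Hence $r(U)\le R\le3\Gamma/\sigma$. Taking $\Gamma=0$ proves (7) for every orbit with $|U|\le\varepsilon_1N$.

(vi) *W.h.p. every periodic orbit whose activity is always below $\varepsilon$ has $|U|\le\varepsilon_1N$.*

Let $S_t$ be the active set at time $t$. If the claim fails, there is a first time $t_1$ at which $\tilde U=S_0\cup\dots\cup S_{t_1}$ has at least $\varepsilon_1N/2$ neurons. Then $t_1\ge1$ and $|\tilde U|\le\varepsilon_1N$.

Replace the states at all times outside $[0,t_1]$ by zero, and redefine $\varphi_v,h_v,n_v,w_{uv}$ with sums over all integers $t$. The support of $n$ is now $\tilde U$, and the properties of $w_{uv}$ are unchanged. Rule (1) is violated only by $S_0$ at time $0$ and by $S_{t_1+1}$ at time $t_1+1$.

At $t=-1$, inequality (3) fails by $\theta$ for each $v\in S_0$. At $t=t_1$ it can fail only for $v\in S_{t_1-1}$, and by at most the number of inputs that $v$ receives from $S_{t_1}$. By (i), these errors total $O(\varepsilon N)$. In (5) we can take $\gamma_v=4$ on $S_0\cup S_{t_1+1}$ and zero elsewhere. Step (v) now gives $r(\tilde U)=O(\varepsilon N)$.

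Let $X$ consist of $S_0$ and the ends of the reciprocal links in $\tilde U$. Every other neuron of $\tilde U$ has a one-way input that became active before it did. Thus $\tilde U\subset\operatorname{Out}(X)$, and (ii) gives $|\tilde U|=O(\varepsilon N\log a)$. For large $a$ this is less than $\varepsilon_1N/2$, a contradiction.

(vii) *W.h.p. every periodic orbit whose activity reaches $\varepsilon$ has $|U|\le2\varepsilon N$.*

We use two expansion properties of the reciprocal links.

First, w.h.p., for every $S$ of size $yN$ with $\varepsilon\le y\le a^{-1/2}$, at least $2|S|$ neurons have $\theta$ or more partners in $S$. Indeed, the neurons outside $S$ have this property independently, with probability at least $c\min\{1,(ay)^\theta\}\ge ca^{1/\theta}y$. The failure probability is at most $\exp(-c'a^{1/\theta}|S|)$, and there are $\exp[O(|S|\log a)]$ sets of that size.

Second, w.h.p., for every $Z$ with $\varepsilon N\le|Z|\le(1-a^{-1/2})N$, fewer than $|Z|/3$ neurons have fewer than $\theta$ partners outside $Z$. Otherwise some set $Z'$ of size $\lceil|Z|/3\rceil$ has fewer than $\theta|Z'|$ reciprocal links to the complement of $Z$. This count is binomial with mean at least $\sqrt a\,|Z'|/3$. The probability is at most $\exp(-c\sqrt a\,|Z|)$, and there are $\exp[O(|Z|\log a)]$ choices of $Z$ and $Z'$ of these sizes.

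By the first property, an activity of at least $\varepsilon$ doubles until it exceeds $a^{-1/2}$. By the second, the silent set then shrinks until it has fewer than $\varepsilon N$ neurons.

Enlarge this silent set, one neuron at a time, by neurons with fewer than $\theta$ partners outside the current set. The size cannot reach $\lceil2\varepsilon N\rceil$, since the added neurons would then contradict the second property. Every neuron outside the final set is active and has at least $\theta$ partners outside it. These neurons stay active forever, so $U$ lies in the final set.

Since $2\varepsilon\le\varepsilon_1$, this completes the proof of (7) and of (a).

*Low activity background—* To prove (b) and (c) we must build orbits. A neuron relays a signal if it has exactly $\theta-1$ permanently active inputs. We construct a fixed point in which almost any neuron can be given these inputs.

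Fix $b$ and a small $\beta\in(0,1/4)$, on which constants may now depend. Put $\lambda=a^{-1/(2\theta)}$. By (2), as $a\to\infty$,

$$(a\xi)^{\theta-1}=\lambda/a,\qquad \xi\log a\ll\lambda^2/a,\qquad a\lambda^\theta=\sqrt a. \tag{13}$$

We write $o_a(1)$ for a quantity that tends to zero when first $N\to\infty$ and then $a\to\infty$.

(i) *A self-sustaining set.* Fix a set $V_0$ of $\lfloor\beta N\rfloor$ neurons and a subset $X$ of $\lceil\xi N\rceil$ neurons. W.h.p. the set $Q$ of neurons in $V_0\setminus X$ with at least $\theta-1$ partners in $X$ has size at least $c\lambda N/a$.

W.h.p. $Q$ contains $m=2\theta|X|$ disjoint reciprocal links. Otherwise, deleting some $2m$ neurons from $Q$ would leave no reciprocal link. This has probability at most $\exp[O(\xi N\log a)-c\lambda^2N/a]$, which tends to zero by (13).

Form a graph from $X$, these $m$ links, and $\theta-1$ reciprocal links from each of their ends to $X$. Its number of links exceeds $\theta-1$ times its number of neurons by $(\theta+1)|X|$. Repeatedly deleting neurons of degree less than $\theta$ does not lower this difference. Each remaining link has an end outside $X$, of degree at most $\theta$. We obtain a set $K_0\subset V_0$ with $|X|\le|K_0|\le(4\theta+1)|X|$, in which every neuron has at least $\theta$ partners.

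(ii) *Its closure.* Add to $K_0$, one at a time, neurons with at least $\theta$ inputs from the current set. The final set $K$ is a fixed point of (1).

We bound its size by counting links, as is done for contagious sets in [13]. Choose $\theta'$ with $1+1/\nu<\theta'<\theta$. If the growing set reached the size $k=\lceil C\xi N\rceil$, with $C$ large, it would contain at least $\theta'k$ links. The expected number of such sets is at most $[O(\xi^{-1}(a\xi)^{\theta'})]^k=[O(a^{1+\nu-\nu\theta'})]^k$, which tends to zero for large $a$. So w.h.p. $|K|<k$.

Call a neuron outside $K$ *primed* if it has exactly $\theta-1$ inputs from $K$. Call a neuron outside $K\cup V_0$ *free* if it has no input from $K$. Let $P$ be the set of primed neurons. W.h.p. all but $o_a(1)N$ of the neurons outside $V_0$ are free, and

$$c\lambda N/a\le|P\setminus V_0|\le|P|\le C\lambda N/a. \tag{14}$$

For the lower bound, count the neurons outside $V_0$ with at least $\theta-1$ partners in $K_0$, and subtract $|K|$. For the other two bounds, fix a set of $k$ neurons and $j\in\{1,\theta-1\}$. The number of outside neurons with at least $j$ inputs from the set exceeds $C(a\xi)^jN$ with probability at most $e^{-\lambda N/a}$. By (13), this allows a union bound over all sets of size $k$.

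(iii) *Relays and gates.* A *star* consists of a free neuron, its *center*, together with $\theta$ partners of the center in $P\setminus V_0$, its *leaves*. We require that the center have no other primed neighbor, and that the leaves have no primed neighbor. A neuron is *ready* if it is free, has no primed neighbor, and has at least $\theta-1$ partners that are centers of stars.

Suppose we *use* some ready neurons and some stars, all disjoint. Call the arrangement *isolated* if two conditions hold:

- The only links between used neurons are the center–leaf links, reciprocal links attaching each center to at most one of the ready neurons, and chosen one-way links between the ready neurons.
- Every unused neuron outside $K$ has at most one used neighbor.

In an isolated arrangement, let $K$ be active and let all unused neurons outside $K$ be silent. This persists forever, because such a neuron either is primed and has no used neighbor, or has at most $\theta-2$ inputs from $K$.

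A fully active star stays active. A ready neuron attached to $\theta-1$ active stars therefore computes the OR of its chosen inputs. With $\theta-2$ stars and two chosen inputs, it computes their AND. An unattached star with only its center active alternates between its center and its leaves.

(iv) *Testing a neuron.* The set $K$ can be found by revealing only the pairs inside $V_0$ and the pairs with an end in $K$. Condition on these. The remaining pairs keep their independent laws, and we reveal them as follows.

A neuron outside $K$ becomes *touched* when we choose it as a starting point, or when one of these remaining pairs reveals a link at it. To *inspect* a neuron is to reveal its remaining pairs one by one. The inspection aborts as soon as it finds more than $2a$ links, or a link to an already touched neuron. We call the latter a *collision*.

To *test* a free neuron $v$, inspect $v$ and then each of its free partners. Whenever the primed neighbors of such a partner are exactly $\theta$ partners outside $V_0$, inspect these too. The test stops at the first abort. It *passes* if there is no abort and $v$ is ready. We only test uninspected neurons whose revealed links outside $K$ are one-way links with free neurons.

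*There is a $\delta'=\delta'(a)\in(0,\xi)$ such that, as long as fewer than $\delta'N$ neurons are touched, each test passes with conditional probability $1-o_a(1)$.*

Choose $\delta'\le a^{-3}$, smaller than $\xi$. The touched neurons are then a negligible part of both the free neurons and $P\setminus V_0$. All pairs between the neuron about to be inspected and the untouched neurons outside $K$ are unrevealed.

A test makes $O(a)$ inspections, so it aborts with probability $O(a^2\delta'+ae^{-ca})$. By (14), $v$ has a primed neighbor with probability $O(\lambda)$. With probability $1-o_a(1)$ it has at least $a/4$ free partners. Barring an abort, each in turn is the center of a star with conditional probability at least $c\lambda^\theta$. Since $a\lambda^\theta\to\infty$, the claim follows.

*Limit law—* We now prove (b). By symmetry and the last estimate, a given neuron outside $V_0$ is ready with probability $1-o_a(1)$.

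Conditioning on a given directed cycle amounts to sampling the network and then overwriting the pairs on that cycle. Suppose its neurons were all ready and these pairs carried no links. Then overwriting changes neither $K$ nor $P$, and the neurons remain ready. For $b<1$, the expected number of directed cycles containing a neuron that is not ready is therefore at most

$$\sum_{\ell\ge3}\frac{b^\ell}{\ell}\,\ell\,[\beta+o_a(1)]\le\frac{\beta+o_a(1)}{1-b}.$$

Fix also a neuron $v_0\notin V_0$. The total length of the directed cycles is bounded in probability. W.h.p. no connected subgraph of bounded size contains two cycles, or contains both $v_0$ and a cycle. So w.h.p. the neighborhoods of radius four of the directed cycles and of $v_0$ are disjoint and contain no further cycle.

Suppose that $v_0$ and all the cycle neurons are ready. Use the cycles, $\theta-1$ stars at each cycle neuron, and one unattached star next to $v_0$. This arrangement is isolated. Activate $K$, the attached stars, one neuron on each cycle, and the center of the last star. The resulting orbit has period exactly $\Lambda$. Together with (a), and since $\beta$ is arbitrary, this proves (b).

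*Exponential periods—* Let $b>1$, and choose $\beta$ with $b(1-3\beta)>1$. A *circuit* is a finite set of AND and OR gates, each with one or two incoming wires, in which feedback is allowed. A wire of length $\ell$ delays its signal by $\ell$ steps.

*For a fixed circuit and sufficiently large $a$, there is a $\delta>0$ with the following property. For any prescribed wire lengths between $\sqrt N$ and $\delta N$, w.h.p. the network contains an isolated copy of the circuit, with its supporting stars, that uses fewer than $\delta'N$ neurons and whose wires are directed one-way paths of exactly these lengths.*

We grow each wire from both ends, forwards from its tail and backwards from its head. Each half has a *pool* of touched, uninspected free neurons. The *depth* of such a neuron is its distance from the gate along the links that discovered it.

A *step* removes a neuron from a pool and tests it. If it passes, its newly found free one-way neighbors in the direction of growth enter the pool. A pool member hit by a collision, in any test, is discarded.

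A step changes the size of its own pool by an amount in $[-2,2a]$. The number of untouched free one-way neighbors in the required direction is binomial, with mean at least $b(1-3\beta)$ and bounded second moment. For large $a$, the conditional mean change is therefore at least $b(1-3\beta)-1-o_a(1)\ge2\kappa$ for some $\kappa>0$.

Fix such an $a$. From now on, constants may depend on $a$ and on the circuit. We stop if $\delta'N$ neurons become touched, and show below that this does not happen. By Azuma's inequality and a union bound, w.h.p.

$$\text{every run of }j\ge\log^2N\text{ consecutive steps has total change at least }\kappa j. \tag{15}$$

(i) *The gates.* Test an untouched free neuron. With probability bounded away from zero, it passes and has a separate free one-way neighbor, in the correct direction, for each wire end at the gate. Each of these neighbors starts a pool.

Run each pool until it is empty or has at least $\log^3N$ members. For small $\kappa'>0$, the quantity $\exp(-\kappa'\cdot\text{pool size})$ is a supermartingale, so the second outcome has probability at least $1-e^{-\kappa'}$. By (15), the outcome is decided in $O(\log^3N)$ steps.

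If an attempt fails, discard it and start again. W.h.p. $\log N$ attempts per gate suffice. Only a power of $\log N$ neurons are touched in this stage, so w.h.p. it has no collisions.

(ii) *The half wires.* Split the length of each wire as $\ell=D+D'+1$ with $|D-D'|\le1$. Put $q=\lceil N^{0.1}\rceil$ and $m=\lceil N^{0.6}\rceil$. We treat the pools one at a time, turning each into a pool of $m$ neurons at exactly its assigned depth, say $D$. Assume for the moment that a pool loses at most half its members while waiting.

First, always test the most recently added member, as in depth first constructions of long paths [14]. Stop when depth $D-q$ first appears. By (15), the pool never empties. Apart from its initial members, it consists of children of the neurons on a single path, so its size is at most $2aD+O(\log^3N)$. By (15) again, we stop within $O(D)$ steps.

More than $q$ steps have been made. Keep only the members added in the last $q$ steps, of which there are at least $\kappa q$. The parent of each lies on the current path, and all later neurons of that path were tested after the parent. Hence all the kept members have depth between $D-2q$ and $D-q$.

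Next, for $i=D-2q,\dots,D-1$, run a round that tests all members of depth $i$. After each round, trim the pool to at most $m$ members. By (15), its size never falls below $\kappa q-2\log^2N$.

At the start of each of the last $q$ rounds, all members have the same depth. At least half of them are tested, since a test discards at most one other member. Each such round therefore multiplies the size by at least $1+\kappa/2$ before trimming. We end with $m$ members of depth $D$, after $O(qm)=o(N)$ further steps.

Altogether we make $O(\delta N)$ tests, each touching a bounded number of neurons. For small $\delta$, fewer than $\delta'N/2$ neurons are touched. Each test hits a waiting pool of initial size $m'\ge\log^3N$ with conditional probability $O(m'/N)$. For small $\delta$, Chernoff's bound shows that w.h.p. this pool loses fewer than $m'/2$ members, as assumed.

(iii) *Joining the halves.* For each wire, reveal pairs between its two pools until a link appears, and remove both ends from the pools. With probability $b/(a+2b)$ the link is one-way in the required direction. In that case test both ends. They both pass with probability at least $1/2$, and this completes a wire of length $\ell$.

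If the attempt fails, discard both ends and continue. The pools offer at least $m^2/5\gg N\log^2N$ pairs, even after $\log N$ attempts. So w.h.p. that many attempts can be made, and one of them succeeds.

(iv) *Isolation.* Use the gates, the completed wires, and $\theta-1$ stars at each of their neurons, except that two-input AND gates get $\theta-2$ stars.

Apart from collisions, every link found by an inspection leads to a newly touched neuron. These links thus form a forest, and the parent of a used neuron is used. Every used neuron has been inspected completely. No collision involves a used neuron, because a collision fails the current test and discards the neuron it hits.

Outside $K$, the links at used neurons are therefore forest links or successful joining links. Those between used neurons are exactly the intended ones. The only possible used neighbor of an unused neuron outside $K$ is its parent. The arrangement is isolated, which proves the claim.

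It remains to choose a circuit with a long period. We adapt the idea of Enciso and Just [6], who run a binary counter on a circular tape inside a designed monotone network. Here all delays must be long, so we use

$$A(t+n)=A(t)\oplus B(t),\qquad B(t+n+1)=[A(t)\wedge B(t)]\vee E(t),\qquad E(t+n)=E(t). \tag{16}$$

The signal $A$ holds the digits and $B$ the carries. The marker $E(t)$ equals one exactly when $t\equiv-1\pmod n$. The system has finitely many states, so it has a periodic solution with this marker. Its least period $T$ is a multiple of $n$.

Let $k_i$ count the times in one period with $t\equiv i\pmod n$ and $B(t)=1$. The marker gives $k_0=T/n$. Along the times $t\equiv i$, the digit $A$ flips exactly when $B=1$. It therefore equals one at exactly half of those $k_i$ times, and $k_{i+1}=k_i/2$ for $0\le i\le n-2$. Consequently $T\ge n2^{n-1}$.

To avoid negations, carry the complements $\bar A,\bar B,\bar E$ as separate signals. With primes denoting the delayed values in (16), and products denoting AND,

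$$A'=A\bar B\vee\bar AB,\quad \bar A'=AB\vee\bar A\bar B,\quad B'=AB\vee E,\quad \bar B'=\bar A\bar E\vee\bar B\bar E,\quad E'=E,\quad \bar E'=\bar E .$$

This is a fixed circuit with six OR gates and ten AND gates, some of which have one input. Give the wires entering the AND gates the length $\lfloor n/2\rfloor$. Let the remaining wires complete the delay to $n$ or $n+1$, as required.

Take $n=\lceil\delta N\rceil$ and embed the circuit. Activate $K$ and the used stars, and load the gates and wires with the periodic solution. The network then follows an orbit of period at least $n2^{n-1}\ge2^{\delta N}$. Its active set contains $K$ and has at most $|K|+\delta'N$ neurons. Since $\xi N\le|K|\le C(b,\theta)\xi N$ and $\delta'<\xi$, this proves (c).

What do these results imply for low level activity? The mean field map of [1] becomes $x\mapsto\Pr[\operatorname{Poisson}((a+b)x)\ge\theta]$ for large $N$. It depends only on $a+b$, so it cannot detect the transition at $b=1$. It also predicts extinction below an unstable fixed point of order $a^{-\theta/(\theta-1)}$. The activity $\xi$ is smaller than this by a power of $a$. In that range the actual network keeps a stationary background alive through its reciprocal links. When $b>1$, its one-way links can run an exponentially long sequence on that background.

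Our results concern the set of all orbits at zero temperature. They do not show that a random stimulus reaches a long orbit, or that such an orbit withstands noise. The threshold $b=1$ is sharp in the limit of large $a$. The behavior at $b=1$, and the exact boundary between the two regimes at a given finite $a$, remain open.
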